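# A SHORT PROOF OF PANDORA'S RULE BY DISCARDING THE LAST BOX

Claude

*Autonomous unpublished manuscript*

We give a short proof of Weitzman's theorem on Pandora's Rule [1], in the form stated by Ikuta [2]. There are finitely many boxes, with independent rewards of finite mean, and each box has its own cost and discount factor. The proof looks only at the lowest reservation price. Above this price, the box to which it belongs can be discarded. Below it, the reward in hand does not affect the ranking of the boxes. The same two facts settle the problem of opening at most M of N boxes, provided that the discounted distribution functions are ordered consistently with the reservation prices.

## INTRODUCTION

In Weitzman's problem [1], a searcher holds a reward $y$ and faces $N$ closed boxes. Box $i$ is described by

1. a reward $x_i$ with known distribution function $F_i$ and finite mean,
2. a cost $c_i$, paid on opening it, and
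3. a discount factor $\beta_i\in(0,1]$ for the wait until $x_i$ is revealed.

The rewards are independent. At each stage the searcher either opens another box or stops and takes the best reward seen, the initial one included. The aim is to maximize the expected discounted reward net of discounted costs. With time lag $t_i$ and discount rate $r$, we have $\beta_i=e^{-rt_i}$. If the cost is due only after the lag, replace $c_i$ by $\beta_ic_i$.

Weitzman proved that Pandora's Rule is optimal, and Ikuta [2] proved it again from the functional equation. Our purpose is to obtain all of Ikuta's Theorem 1 by an elementary induction that uses no derivatives, no auxiliary random variables and no formula for the optimal value. Discounting requires no separate step.

The next section sets up the functional equation. The one after it states the rule and discusses earlier proofs. The fourth section contains our proof, and the last applies it when the number of openings is limited.

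## FUNCTIONAL EQUATION

Write $a\vee b=\max\{a,b\}$. The gain from opening box $i$ and then stopping, rather than stopping at once, is

$$K_i(y)=\beta_iE(y\vee x_i)-y-c_i=\beta_iE(x_i-y)^+-(1-\beta_i)y-c_i. \tag{1}$$

This function is continuous and nonincreasing, and it is positive for very negative $y$. The *reservation price* of box $i$ is $h_i=\sup\{y: K_i(y)>0\}$. We take $h_i$ to be finite, as the statement of Ikuta's theorem presupposes. This is automatic if $\beta_i<1$ or $c_i>0$, and the remaining case is covered by a remark after the proof. Thus

$$K_i(y)>0\ \text{ for } y<h_i,\qquad K_i(h_i)=0,\qquad K_i(y)\le 0\ \text{ for } y>h_i. \tag{2}$$

Number the boxes so that $h_1\ge h_2\ge\cdots\ge h_N$, breaking ties in any way.

Let $v(L,y)$ be the optimal value when $L$ is the set of closed boxes and $y$ is the reward in hand. Put $L_i=L-\{i\}$ and $u(L,y)=v(L,y)-y$. The gain from opening $i\in L$ and then continuing optimally is

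$$K_i(L,y)=\beta_iE\,v(L_i,y\vee x_i)-y-c_i=K_i(y)+\beta_iE\,u(L_i,y\vee x_i). \tag{3}$$

The functional equation of dynamic programming reads

$$u(L,y)=\max\Big\{0,\ \max_{i\in L}K_i(L,y)\Big\},\qquad u(\emptyset,y)=0. \tag{4}$$

Since the horizon is finite, any strategy that always attains the maximum in (4) is optimal.

## PANDORA'S RULE

The rule has two parts.

**Selection Rule:** *Open the boxes in the order $1,2,\ldots,N$.*

**Stopping Rule:** *Stop when no box is left or the reward in hand is above the reservation price of the next box. At equality, either decision is allowed.*

Weitzman's proof is an interchange argument, in which the values of two competing strategies are expanded and compared. Ikuta computes the derivative of each $K_i(L,y)$ between every two consecutive reservation prices, and then compares the first box with box $i$ at $y=h_i$. The rule can also be deduced from the Gittins index theorem, as in Olszewski and Weber [3].

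The shortest earlier proofs known to us use the capped rewards $\min\{x_i,h_i\}$; see Kleinberg, Waggoner and Weyl [4] and Armstrong [5]. One rewrites each cost in terms of these variables, shows that their expected maximum bounds every strategy, and checks that the rule attains the bound. Alternatively, one verifies that this expected maximum solves the functional equation [6, 7]. In this form the argument treats undiscounted search, and discounting takes a further reduction, as in Scully and Terenin [6].

Recently Choi [8] gave a proof, also without discounting, that varies the costs and uses the envelope theorem to compare two regret integrals. It relies on a free inspection being harmless, which can fail when waiting is costly.

Our proof is closest to Ikuta's. Step 1 below extends his statement (c) and uses the estimate in his (34). The constancy of the differences in Step 2 is contained in his (30). He obtains these facts inside the induction that identifies the optimal rule, the latter from his derivative formulas. Our contribution is to prove both directly, before the optimal order is known, and to observe that using them at the single point $\min_{i\in L}h_i$ finishes the proof. The idea of varying the outside reward is familiar from Whittle [9]. Induction by elimination appears in Tsitsiklis [10], who removes a bandit state of highest index, whereas we remove the box of lowest index.

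## ALTERNATIVE PROOF

Parts (a) and (b) of the following theorem show that opening the first remaining box $k$ attains the maximum in (4) when $y\le h_k$, and that stopping attains it when $y\ge h_k$. Hence they prove that Pandora's Rule is optimal.

**THEOREM 1.** *In the model above, let $L=\{j_1,\ldots,j_m\}$ with $j_1<\cdots<j_m$, and let $k=j_1$. Then:*

(a) *$v(L,y)=y+\max\{0,K_k(L,y)\}$ for all $y$.*

(b) *$K_k(L,y)$ is nonincreasing in $y$, positive for $y<h_k$, and zero at $y=h_k$.*

(c) *If $m\ge2$ and $y\ge h_{j_m}$, then $K_k(L,y)=K_k(\{j_1,\ldots,j_{m-1}\},y)$.*

**Proof:** By (3), (4) and induction on $|L|$, the functions $K_i(L,\cdot)$ and $u(L,\cdot)$ are nonincreasing. Since $u\ge0$ and $\beta_i\le1$, (3) then gives

$$K_i(y)\ \le\ K_i(L,y)\ \le\ K_i(y)+u(L_i,y). \tag{5}$$

**Step 1: Above its reservation price, a box can be discarded.** We claim that if $i\in L$ and $y\ge h_i$, then

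$$u(L,y)=u(L_i,y)\qquad\text{and}\qquad K_j(L,y)=K_j(L_i,y)\ \text{ for all } j\in L_i. \tag{6}$$

Use induction on $|L|$. As $y\vee x_j\ge h_i$, the first identity for $L_j$, inserted in (3), gives the second identity for $L$. Hence $u(L,y)=\max\{u(L_i,y),K_i(L,y)\}$ by (4). This equals $u(L_i,y)$ by (5), because $K_i(y)\le0$.

**Step 2: Below all reservation prices, $y$ does not affect the ranking of the boxes.** Let

$$w(L,y)=\Big(\prod_{j\in L}\beta_j\Big)\,E\Big(y\vee\max_{j\in L}x_j\Big),\qquad w(\emptyset,y)=y,$$

be the discounted reward from opening every box, and put $d=v-w$. We claim that if $h\le h_j$ for all $j\in L$, then $d(L,y)$ and all the differences $K_i(L,y)-K_j(L,y)$ are constant on $y\le h$.

By independence, $w(L,y)=\beta_iE\,w(L_i,y\vee x_i)$ for every $i\in L$, so

$$y+K_i(L,y)-w(L,y)=-c_i+\beta_iE\,d(L_i,y\vee x_i). \tag{7}$$

Use induction on $|L|$, starting from $d(\emptyset,y)=0$. For $y\le h$, the hypothesis gives $d(L_i,y\vee x_i)=d(L_i,h\vee x_i)$. Thus each expression (7) is constant on $y\le h$, and so are their differences. On this range $K_i(L,y)\ge0$ by (2) and (5). Hence, by (4), $d(L,y)$ is the largest of the expressions (7), and it too is constant.

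**Step 3: Conclusion.** Part (c) is a case of (6). For (b), discarding every box but $k$ by (6) gives $K_k(L,h_k)=K_k(h_k)=0$, and (5) gives $K_k(L,y)>0$ for $y<h_k$.

We prove (a) by induction on $m$, the case $m=1$ being (4). Let $m\ge2$, and let $\ell=j_m$ be the last box. For $y\ge h_\ell$, (6) and the induction hypothesis give

$$u(L,y)=u(L_\ell,y)=\max\{0,K_k(L_\ell,y)\}=\max\{0,K_k(L,y)\}.$$

In particular, since $K_k(L,h_\ell)\ge0$ by (b), box $k$ maximizes $K_i(L,y)$ over $i\in L$ at $y=h_\ell$. By Step 2 it does so at every $y<h_\ell$ as well. This proves (a). □

*Remark.* An infinite $h_i$ is possible only if $\beta_i=1$ and $c_i\le0$. If every box in $L$ has infinite reservation price, then by (5) all of them are opened, and with no discounting their order is immaterial. So (a) holds for such $L$. For any other $L$, the price $h_\ell$ is finite and the induction above applies. The theorem therefore remains true, except that the clause "zero at $y=h_k$" is void when $h_k=\infty$.

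## PROBLEM OF OPENING AT MOST M OF THE N BOXES

For $0\le m\le|L|$, let $v_m(L,y)$ be the optimal value when at most $m$ more boxes may be opened. Then $v_0(L,y)=y$, and for $m\ge1$,

$$v_m(L,y)=y+\max\Big\{0,\ \max_{i\in L}K_i^m(L,y)\Big\},\qquad K_i^m(L,y)=\beta_iE\,v_{m-1}(L_i,y\vee x_i)-y-c_i. \tag{8}$$

Pandora's Rule can fail for this problem [1]. Ikuta proved that it remains optimal when $\beta_1F_1\le\cdots\le\beta_NF_N$ everywhere. We keep the reservation prices finite and need only the weaker condition

$$\beta_iF_i(s)\le\beta_jF_j(s)\qquad\text{whenever } i<j \text{ and } s<h_j. \tag{9}$$

**LEMMA 1.** *Assume (9). If $\ell<i$ and $A\subseteq\{1,\ldots,\ell-1\}$, then $v(A\cup\{i\},y)\le v(A\cup\{\ell\},y)$ for all $y$.*

**Proof:** For $y\ge h_i$, Step 1 gives $v(A\cup\{i\},y)=v(A,y)$. This is at most $v(A\cup\{\ell\},y)$, since an extra box can be ignored.

For $y<h_i$, apply Step 2 with $h=h_i$ to $B=A\cup\{i\}$ and to $B=A\cup\{\ell\}$. Since $(h\vee x)-(y\vee x)=\int_y^h 1_{\{x\le s\}}\,ds$, we obtain

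$$v(B,y)=v(B,h_i)-\big(w(B,h_i)-w(B,y)\big)=v(B,h_i)-\int_y^{h_i}\prod_{j\in B}\beta_jF_j(s)\,ds.$$

Replacing $i$ by $\ell$ in $B$ does not decrease $v(B,h_i)$, by the first case. It does not increase the integral, by (9). □

**PROPOSITION 2.** *Assume (9). Let $L=\{j_1,\ldots,j_n\}$ with $j_1<\cdots<j_n$, and write $L^m=\{j_1,\ldots,j_m\}$ and $k=j_1$. Then, for $1\le m\le n$ and all $y$,*

$$v_m(L,y)=v(L^m,y)\qquad\text{and}\qquad K_k^m(L,y)=K_k(L^m,y).$$

*In particular, when at most $M$ boxes may be opened, it is optimal to apply Pandora's Rule to boxes $1,\ldots,M$.*

**Proof:** The first identity holds for $m=0$, with $L^0=\emptyset$. Assume it for $m-1$ and all sets.

If $i\in L^m$, the first $m-1$ boxes of $L_i$ form $L^m-\{i\}$, so $K_i^m(L,y)=K_i(L^m,y)$. With $i=k$ this is the second identity. If $i\in L-L^m$, the first $m-1$ boxes of $L_i$ form $L^{m-1}$, so Lemma 1 gives

$$y+K_i^m(L,y)=y+K_i(L^{m-1}\cup\{i\},y)\le v(L^{m-1}\cup\{i\},y)\le v(L^m,y).$$

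Comparing (8) with (4) now yields $v_m(L,y)=v(L^m,y)$. □

Applied to $L^m$, parts (a) and (b) of Theorem 1 give parts (a) and (b) of Ikuta's Proposition 2. For $m\ge2$ and $y\ge h_{j_m}$, Theorem 1(c) gives

$$K_k^m(L,y)=K_k(L^{m-1},y)=K_k^{m-1}(L-\{j_n\},y),$$

which contains his parts (c) and (d).
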